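# On Batch Size Schedules and Anisotropic Noise: Sharp Fokker–Planck Rates without a Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the diffusion model of stochastic gradient descent (SGD) reaches its stationary distribution when the learning rate and batch size vary in time, the loss is non-convex, and the gradient noise is anisotropic and state-dependent. In the $\chi^2$ divergence, the rate is the slower of two: the rate of the first eigenvalue of the limiting generator, and the rate of the schedule. Both are attained. The upper bound holds for every Rényi divergence of finite order and extends to momentum SGD. The proof uses no functional inequality. Indeed, we show that the stationary distribution can violate the Poincaré inequality, even for a convex loss and nearly constant isotropic noise.

## 1 Introduction

Training a statistical model amounts to minimizing a risk $L(w)=\mathbb E[L_n(w)]$ over $w\in\mathbb R^d$, where $L_n$ is the loss of one sample. With learning rate $\gamma_k$ and a batch $B_k$ of size $M_k$, mini-batch SGD performs the update
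$$w_{k+1}=w_k-\frac{\gamma_k}{M_k}\sum_{n\in B_k}\nabla L_n(w_k).$$

Dai and Zhu [7] study this algorithm through a stochastic differential equation (SDE) with temperature $\theta(t)=\gamma(t)/2M(t)$. Their main theorem asserts exponential convergence in $\chi^2$ to a Gibbs density when $\theta(t)\to\theta_\infty>0$ and the gradient covariance is a constant multiple of the identity. They leave three cases open: state-dependent noise, anisotropic noise, and momentum SGD with time-dependent parameters.

We treat all three cases, for bounded and uniformly elliptic covariances.

1. For every $\lambda$ below the first eigenvalue $\lambda_*$ of the limiting dynamics, and for large $t$, we prove (Theorem 1)
$$\chi^2(t)\le C\Big(e^{-2\lambda t}+\sup_{s\le t}e^{-2\lambda(t-s)}|\theta(s)-\theta_\infty|^2\Big).$$
2. Both terms are sharp, and for slow schedules we identify the leading term of the density (Theorem 2). The second term is missing from the bound in [7], which therefore needs a correction.
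3. The stationary distribution need not satisfy a Poincaré inequality, and the semigroup need not have a gap in $L^2$ (Theorem 3). Hence the estimate above cannot be obtained from the functional inequalities used in [7] and in later work [3, 11, 12, 19].
4. An estimate of the same form holds for momentum SGD, at any friction and for losses far from quadratic (Theorem 4).

Section 2 describes the model. Sections 3 and 4 state the results for mini-batch and momentum SGD. Section 5 compares them with the literature, and Section 6 concludes. The Appendix contains the proofs.

## 2 SDE Modeling with Anisotropic Noise

Let $\Sigma(w)=\sigma^2(w)$ be the covariance of $\nabla L_n(w)$. The standard continuous model of mini-batch SGD (Li et al. [17]) is
$$dW(t)=-\nabla L(W(t))\,dt+\sqrt{2\theta(t)}\,\sigma(W(t))\,dB(t),\qquad W(0)=w_0. \tag{1}$$
Throughout, the schedule $\theta$ is measurable, takes values in a compact subset of $(0,\infty)$, and has a limit $\theta_\infty$. We put $\varepsilon(t)=\theta(t)-\theta_\infty$.

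### 2.1 Fokker–Planck Equation

The density $p(w,t)$ of $W(t)$ solves
$$\partial_tp=\nabla\cdot(p\nabla L)+\theta(t)\sum_{i,j}\partial_{ij}(\Sigma_{ij}p).$$
Write $A:B=\operatorname{Tr}(AB)$. The limiting dynamics has generator
$$\mathcal A=-\nabla L\cdot\nabla+\theta_\infty\,\Sigma:\nabla^2$$
and semigroup $P_t$. Its invariant law $\mu=p_\infty\,dw$ is in general neither explicit nor reversible. We write $\mu(f)=\int f\,d\mu$, denote by $\|\cdot\|_q$ the norm of $L^q(\mu)$, and set
$$h_t=\frac{p(\cdot,t)}{p_\infty},\qquad \chi^2(t)=\|h_t-1\|_2^2=\Big\|\frac{p(\cdot,t)-p_\infty}{\sqrt{p_\infty}}\Big\|^2_{L^2(\mathbb R^d)}.$$
The letters $c,C$ denote positive constants that may change from line to line. The symbol $o(\cdot)$ refers to spatial infinity.

### 2.2 Effect of the Schedule

For $\Sigma\equiv\beta I$, Theorem 1 of [7] asserts that, for some $T>0$ and all $t>T$,
$$\chi^2(t)\le\big(C_P\beta\theta_\infty(t-T)+\chi^2(T)\big)e^{-C_P\beta\theta_\infty(t-T)}. \tag{2}$$
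Here $C_P$ is the constant in the Poincaré inequality
$$\mu(|\nabla f|^2)\ge C_P\operatorname{Var}_\mu(f). \tag{3}$$

The bound (2) cannot hold for all schedules. Take $d=1$, $L=w^2/2$, $\Sigma=1$, $w_0=0$ and $\theta(t)=1+1/(2+t)$. Then $W(t)$ is centered Gaussian, and its variance solves $v'=2(\theta-v)$. So $\chi^2(t)=(1-(v-1)^2)^{-1/2}-1$ is finite for $t>0$ and asymptotic to $1/(2t^2)$. The gap in [7] is the last step of the proof, which deduces decay from an inequality of the form $y'+cy\le c$.

## 3 Convergence Properties for Mini-Batch SGD

### 3.1 Main Assumptions

- **(B.1)** $L$ and $\Sigma$ are smooth, and $cI\preceq\Sigma\preceq CI$.
- **(B.2)** As $|w|\to\infty$, we have $L\to\infty$, $|\nabla L|\to\infty$ and $\Sigma:\nabla^2L=o(|\nabla L|^2)$.

We normalize $L\ge0$. Two further assumptions are used only to show that the divergences become finite.

- **(B.3)** $L\le C(1+|w||\nabla L|+|\nabla L|^2)$.
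- **(B.4)** $|\Delta L|+|\operatorname{div}\Sigma|^2+|\operatorname{div}\operatorname{div}\Sigma|=o(|\nabla L|^2)$.

If $\Sigma=\beta(w)I$ and $\beta$ is bounded together with two derivatives, then (B.2) and (B.4) follow from Assumptions (A.1)–(A.2) of [7]. Assumption (B.3) holds for every convex loss. It also holds if $|\nabla L|^2\ge cL$ at infinity, or if $|\nabla L|$ is comparable to a positive power of $|w|$ there. No condition restricts the local minima in a bounded region.

For example, $\ell_2$-regularized logistic regression with bounded features $x$ satisfies (B.1)–(B.4) with its true gradient covariance, provided $\mathbb E[\operatorname{Var}(y|x)xx^\top]\succ0$. This matrix is a lower bound for $\Sigma$, and $\Sigma$ and $\nabla^2L$ are bounded with all their derivatives.

**Lemma 1.** *Under (B.1)–(B.2), $P_t$ has a unique invariant probability $\mu$, and $p_\infty$ is smooth and positive. The number*
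$$\lambda_*=\inf\{\operatorname{Re}z:\ P_tg=e^{-zt}g\text{ for all }t,\text{ for some nonconstant }g\in L^2(\mu)\} \tag{4}$$
*is positive, where $\inf\emptyset=\infty$. If $\Sigma\equiv\beta I$, then $\lambda_*=C_P\beta\theta_\infty$, with $C_P$ the best constant in (3).*

The proof is in Appendix B.1.

### 3.2 Convergence Rate in the Asymptotic Regime

**Theorem 1.** *Assume (B.1)–(B.2), and let $0<\lambda<\lambda_*$.*

*(i) For $1\le q<r<\infty$ there are $T_0$ and $C$ such that, for every law of $W(0)$ and all $t\ge T\ge T_0$,*
$$\|h_t-1\|_q\le C\|h_T\|_r\Big(e^{-\lambda(t-T)}+\sup_{T\le s\le t}e^{-\lambda(t-s)}|\varepsilon(s)|\Big).$$

*(ii) Assume also (B.3)–(B.4), and let $W(0)=w_0$. For each $r<\infty$, the norm $\|h_T\|_r$ is finite for all large $T$. Consequently, for all large $t$,*
$$\chi^2(t)\le C\Big(e^{-2\lambda t}+\sup_{s\le t}e^{-2\lambda(t-s)}\varepsilon(s)^2\Big). \tag{5}$$
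*The same bound holds for the relative entropy and for each Rényi divergence of finite order.*

We prove Theorem 1 in Appendix B.2. It requires no smallness of the anisotropy, and no monotonicity or continuity of the schedule. If $\Sigma\equiv\beta I$ and the schedule converges fast enough, (5) gives the classical exponent $2C_P\beta\theta_\infty$ of the autonomous equation, up to an arbitrarily small loss. This is twice the exponent in (2).

Neither term in (5) can be improved.

**Theorem 2.** *Assume (B.1)–(B.4).*

*(i) If $\theta\equiv\theta_\infty$, then $t^{-1}\log\chi^2(t)\to-2\lambda_*$ for almost every $w_0$.*

*(ii) Suppose that $\varepsilon(t)\ne0$ for large $t$, and that $\varepsilon(t+s)/\varepsilon(t)\to e^{-\rho s}$ locally uniformly in $s$, where $0\le\rho<\lambda_*$. There is a function $g_\rho\neq0$, depending only on $L,\Sigma,\theta_\infty,\rho$, such that for every $w_0$,*
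$$\frac{h_t-1}{\varepsilon(t)}\to g_\rho\quad\text{in }L^q(\mu)\text{ for all }q<\infty.$$
*In particular, $\chi^2(t)\sim\|g_\rho\|_2^2\,\varepsilon(t)^2$. If $\Sigma\equiv\beta I$, then $g_0=(L-\mu(L))/(\beta\theta_\infty^2)$.*

The proof is in Appendix B.3. The case $\rho=0$ includes all schedules with $\varepsilon(t)\sim\pm ct^{-\alpha}$, $\alpha>0$. For these, the loss and the noise affect only the constant in the asymptotics.

Assumption (B.3) cannot be dropped from Theorem 1(ii), even for constant noise. We prove the following in Appendix B.4.

**Proposition 1.** *Let $d=1$, $\Sigma=1$ and $w_0=0$. Let $\theta=3$ on $[0,1]$ and $\theta=1$ afterwards. There is a loss satisfying (B.1), (B.2) and (B.4) for which $\chi^2(t)=\infty$ for all $t\ge1$.*

### 3.3 Failure of the Poincaré Inequality

For reversible diffusions, a drift condition such as (B.2) implies (3); see Bakry et al. [2]. An arbitrarily small dependence of the noise on $w$ destroys this implication.

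**Theorem 3.** *Let $d\ge2$, $\theta\equiv1$ and $0<\epsilon<1$. There are a smooth convex $L$ with bounded Hessian and a smooth $\beta$ with $\|\beta-1\|_{C^2}\le\epsilon$ such that $L$ and $\Sigma=\beta I$ satisfy (B.1)–(B.4), but (3) fails for every $C_P>0$. Moreover,*
$$\sup_{\|f\|_2=1}\|P_tf-\mu(f)\|_2=1\qquad\text{for all }t\ge0.$$

The construction is given in Appendix B.5. It shows that Theorem 1(i) is false for $r=q=2$. It also explains why (4) involves only eigenvalues and not the whole $L^2$ spectrum. In this example, $\chi^2(t)$ decays exponentially from every starting point although there is no gap in $L^2$.

## 4 Convergence Properties for Momentum SGD

Momentum SGD with parameter $\xi_k\in(0,1)$ uses the updates
$$z_{k+1}=\xi_kz_k-\frac{\gamma_k}{M_k}\sum_{n\in B_k}\nabla L_n(w_k),\qquad w_{k+1}=w_k+z_{k+1}.$$
With time step $\sqrt{\gamma_\infty}$ and velocity $z/\sqrt{\gamma_\infty}$, the scaling used in [7] leads to the model
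$$dW=V\,dt,\qquad dV=-\big(k(t)\nabla L(W)+\Gamma(t)V\big)dt+\sqrt{2\vartheta(t)}\,\sigma(W)\,dB, \tag{6}$$
where $k=\gamma/\gamma_\infty$, $\Gamma=(1-\xi)/\sqrt{\gamma_\infty}$ and $\vartheta=k^2\sqrt{\gamma_\infty}/2M$.

We assume that $k,\Gamma,\vartheta$ are smooth and positive, that $\Gamma_\infty,\vartheta_\infty>0$, and that
$$\bar\varepsilon(t):=|k(t)-1|+|\Gamma(t)-\Gamma_\infty|+|\vartheta(t)-\vartheta_\infty|+|\vartheta'(t)|\to0.$$
We measure the velocity in the unit $\varrho(t)=(\vartheta(t)/\vartheta_\infty)^{1/3}$, which tends to one. Let $\psi(\cdot,t)$ be the density of $(W(t),V(t)/\varrho(t))$.

**Theorem 4.** *Assume (B.1)–(B.2) and that $\nabla^2L$ is bounded. The limiting equation of (6) has a unique invariant probability, with a smooth positive density $\psi_\infty$. The number $\lambda_*$ defined by (4) for its semigroup is positive.*

*With $h_t=\psi(\cdot,t)/\psi_\infty$ and $\bar\varepsilon$ in place of $\varepsilon$, the conclusion of Theorem 1(i) holds. Under (B.3), so does the conclusion of Theorem 1(ii). If in addition the parameters are constant, then $t^{-1}\log\chi^2(t)\to-2\lambda_*$ for a nonempty open set of starting points.*

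The proof is in Appendix C. By Jensen's inequality, the upper bounds pass to the law of $W(t)$ alone. For comparison, Theorem 3 of [7] assumes constant parameters and constant isotropic noise, and its exponent is positive only if $\nabla^2L$ is close to a multiple of the identity.

## 5 Related Work

For Gibbs measures, convergence in $\chi^2$ and Rényi divergence follows from functional inequalities; see Vempala and Wibisono [23]. Cao et al. [5] and Li and Lu [16] obtain kinetic rates of optimal order for convex potentials. Ozgul et al. [20] study learning rate decay with isotropic noise through weak Poincaré inequalities. These results have explicit constants, and they rely on the Gibbs structure.

Chaudhari and Soatto [6] observe that anisotropic noise drives SGD to a non-equilibrium steady state. The work closest to ours concerns such states. Barbieri et al. [3] reduce $\chi^2$ convergence of the SGD diffusion to a weighted Poincaré inequality, whose validity they describe as a difficult problem. Monmarché and Wang [19] and Huang et al. [11, 12] prove log-Sobolev inequalities for non-explicit invariant measures, including cases with multiplicative or degenerate noise, when the drift is contractive at large distances. We assume no such contractivity, allow a schedule, and obtain the exact exponent. By Theorem 3, our class contains diffusions for which these inequalities are false.

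For diffusions with converging coefficients, Lorenzi et al. [18] prove $L^1$ convergence of densities, and Lefter et al. [15] give estimates in weighted total variation. Such bounds do not control $p/p_\infty$ in the tails. Even when this ratio is bounded, direct interpolation with an $L^1$ estimate divides the exponent in $L^q$ by $q$. Lemma 3 below avoids this loss.

Several ingredients are known. Existence of $\mu$ and compactness in a weighted supremum norm (Lemma 2) follow from the Donsker–Varadhan drift condition by classical arguments; see Kontoyiannis and Meyn [13], Rey-Bellet [21] and Wu [24]. Lyapunov functions with a cross term are standard for kinetic equations [24]. The moving exponent in Proposition 3 is inspired by Gross [9]. Geometrically ergodic Markov chains without an $L^2$ gap appear in [14]. To our knowledge, Theorem 3 is the first example of this kind with a convex gradient drift and uniformly elliptic noise.

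## 6 Conclusion

The diffusion model of SGD converges at the slower of the rates set by its first eigenvalue and by its schedule. This remains true for anisotropic, state-dependent noise, where the Poincaré inequality can fail.

Our constants are not explicit, and for general $\Sigma$ the exponent $\lambda_*$ is characterized but not computed. Degenerate or unbounded covariances are not covered. As in [7], the results concern the SDE and not the discrete iteration.

## Appendix A. Diffusions with a Vanishing Perturbation

After a change of time, both (1) and (6) take the form
$$dX_t=b_t(X_t)\,dt+S(X_t)\,dB_t,\qquad b_t=b+Su_t. \tag{7}$$
Here $b$ and $S$ are smooth and $S$ is bounded. The function $u_t(x)$ is measurable in $t$ and smooth in $x$, with local bounds uniform in $t$.

Put $a=SS^\top/2$, $\mathcal A_t=b_t\cdot\nabla+a:\nabla^2$ and $\mathcal A=b\cdot\nabla+a:\nabla^2$. A dagger denotes the adjoint for Lebesgue measure. The symbols $P_t,\mathbb P_x,\mathbb E_x$ refer to the limiting process, for which $u=0$. We assume:

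- **(C.1)** There are a smooth $H\ge0$ and a continuous $\phi\ge1$, both tending to infinity, with $b\cdot\nabla H\le C-c\phi$, $\ |b|^2+|\nabla H|^2\le C\phi$ and $a:\nabla^2H=o(\phi)$.
- **(C.2)** The operators $\partial_t-\mathcal A$ and $\partial_t-\mathcal A^\dagger$ are hypoelliptic. Each $P_1(x,\cdot)$ has full support. The smooth density of any invariant probability is positive.
- **(C.3)** $|u_t|\le\delta(t)\sqrt\phi$, where $\delta$ is bounded and tends to zero. Solutions of (7) do not explode.

### A.1 The Limiting Semigroup

Let $U=e^{\alpha H}$ with $\alpha>0$ small. By (C.1), $\mathcal AU\le(C_0-c_0\phi)U$ for some $c_0,C_0>0$, and similarly for $U^2$. Thus the limiting process does not explode, and Itô's formula gives
$$\mathbb E_x\exp\Big(c_0\int_0^t\phi(X_s)\,ds\Big)\le e^{C_0t}U(x). \tag{8}$$
Since $\phi\to\infty$, for each $\Lambda>0$ we have $P_tU\le e^{-\Lambda t}U+C_\Lambda$, and similarly for $U^2$. The Krylov–Bogoliubov argument gives an invariant probability $\mu=p_\infty dx$ with $\mu(U^2)<\infty$.

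Moreover, for each $\Lambda$ there is a compact set $K$ with $P_1U\le e^{-\Lambda}U$ outside $K$. Iteration yields
$$\mathbb P_x(X_1,\dots,X_j\notin K)\le Ce^{-\Lambda j}U(x),\qquad \mathbb P_\mu(X_1,\dots,X_j\notin K)\le Ce^{-\Lambda j}. \tag{9}$$

Let $P_t^*$ be the adjoint of $P_t$ with respect to $\mu$. For compact $K$ and $t>0$,
$$\|P_tf\|_{C^1(K)}+\|P_t^*f\|_{C^1(K)}\le C_{K,t}\|f\|_1. \tag{10}$$
To see this, let $f$ be bounded and continuous. Then $P_tf$ and $p_\infty P_t^*f$ solve the backward and forward equations in the sense of distributions. On the solution space of a hypoelliptic operator, the $L^1_{\rm loc}$ and $C^\infty$ topologies agree, by the open mapping theorem. Both semigroups contract $L^1(\mu)$, and $p_\infty$ is smooth and positive, so (10) follows. In particular $P_t(x,\cdot)\le C_{K,t}\,\mu$ for $x\in K$, and (10) extends to $L^1(\mu)$ by density.

Let $\mathcal B_0$ be the space of continuous complex functions with $\mu(f)=0$ and finite norm $\sup|f|/U$. In this appendix, define $\lambda_*$ by letting $e^{-\lambda_*}$ be the spectral radius of $P_1$ on $\mathcal B_0$.

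**Lemma 2.** *We have $\lambda_*>0$, and $\mu$ is the only invariant probability. If $\lambda_*<\infty$, there is a smooth nonzero $g\in\mathcal B_0\subset L^2(\mu)$ with $P_tg=e^{-zt}g$ and $\operatorname{Re}z=\lambda_*$.*

*Proof.* We have $P_1U/U\to0$ at infinity. By (10) and the Arzelà–Ascoli theorem, $P_1$ is compact on $\mathcal B_0$. If $\lambda_*<\infty$, it has an eigenvalue of modulus $e^{-\lambda_*}$. The eigenspace is finite-dimensional and invariant under the semigroup, so it contains a common eigenfunction $g$. This function is smooth by hypoellipticity.

Since $g$ is nonconstant and $P_1(x,\cdot)$ has full support, $|P_1g|^2<P_1|g|^2$ everywhere. Integration gives $\lambda_*>0$. By the spectral radius formula, $P_kf\to\mu(f)$ pointwise for bounded continuous $f$, which gives uniqueness. ∎

**Lemma 3.** *Let $1\le q<r\le\infty$ and $0<\lambda<\lambda_*$. For integers $k\ge0$ and $\mu(f)=0$,*
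$$\|P_kf\|_q+\|P_k^*f\|_q\le Ce^{-\lambda k}\|f\|_r.$$
*Moreover, $\lambda_*$ is given by (4).*

*Proof.* Say that $R\in\{P_1,P_1^*\}$ has type $(r,q)$ if $\|R^kf-\mu(f)\|_q\le Ce^{-\lambda k}\|f\|_r$ for all $f$ and $k$. We claim that type $(r,1)$ implies type $(r,q)$ for every $q<r$.

Choose $\Lambda$ with $\Lambda':=\Lambda(1/q-1/r)>\lambda$, and take $K$ as in (9). Let $J$ be multiplication by $1_{K^c}$. By telescoping,
$$R^k=\sum_{j=0}^{k-1}(JR)^j(1-J)R^{k-j}+(JR)^k. \tag{11}$$
Let $(Y_j)$ be the stationary chain with kernel $R$. Then
$$(JR)^jf(Y_0)=\mathbb E\big[f(Y_j)\,1_{\{Y_0,\dots,Y_{j-1}\notin K\}}\,\big|\,Y_0\big].$$
The event here has the same probability for the chain and for its time reversal. So (9) and Hölder's inequality give $\|(JR)^jf\|_q\le Ce^{-\Lambda'j}\|f\|_r$. If $\mu(f)=0$ and $j<k$, then (10) and type $(r,1)$ give
$$\|(1-J)R^{k-j}f\|_r\le C\|R^{k-j-1}f\|_1\le Ce^{-\lambda(k-j)}\|f\|_r.$$
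Summing in (11) proves the claim.

The operator $P_1$ has type $(\infty,1)$, by (10), the spectral radius formula and $\mu(U)<\infty$. By the claim, it has type $(\infty,r')$, where $r'<\infty$ is conjugate to $r$. By duality, $P_1^*$ has type $(r,1)$. By the claim again, $P_1^*$ has type $(r,q)$. Since $q<r$ are arbitrary, duality gives the same for $P_1$.

Finally, apply type $(2,1)$ to $g-\mu(g)$, with $g$ as in (4). This gives $\operatorname{Re}z\ge\lambda_*$, and Lemma 2 shows that the infimum equals $\lambda_*$. ∎

### A.2 The Perturbed Process

Let $h_t$ be the density with respect to $\mu$ of the solution of (7).

**Proposition 2.** *Let $1\le q<r<\infty$ and $0<\lambda<\lambda_*$. There are $T_0,C$, independent of the initial law, such that for $t\ge T\ge T_0$,*
$$\|h_t-1\|_q\le C\|h_T\|_r\Big(e^{-\lambda(t-T)}+\sup_{T\le s\le t}e^{-\lambda(t-s)}\delta(s)\Big).$$

*Proof. Step 1: change of measure.* Along the limiting process, define
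$$N_{s,\ell}=\int_0^\ell u_{s+\tau}(X_\tau)\cdot dB_\tau,\qquad Z_{s,\ell}=\exp\Big(N_{s,\ell}-\frac12\int_0^\ell|u_{s+\tau}(X_\tau)|^2d\tau\Big).$$
Neither process explodes. By Girsanov's theorem and localization, weighting by $Z_{s,\ell}$ therefore gives the law of (7) on $[s,s+\ell]$.

Fix $m\ge1$, and let $s$ be so large that $2m^2\delta^2\le c_0$ on $[s,\infty)$. The Cauchy–Schwarz inequality, applied with the exponential supermartingale of $2mN$, and (8) give
$$\mathbb E_xZ_{s,\ell}^m\le\Big(\mathbb E_x\exp\Big(2m^2\int_0^\ell|u_{s+\tau}|^2d\tau\Big)\Big)^{1/2}\le e^{C_0\ell}U(x). \tag{12}$$

Put $\bar\delta_s=\sup_{[s,s+1]}\delta$. By (8) and the Burkholder–Davis–Gundy inequality, $\|\log Z_{s,1}\|_{L^m(\mathbb P_\mu)}\le C_m\bar\delta_s$ for all $m$. We also have $|e^y-1|\le|y|(1+e^y)$ and $|e^y-1-y|\le y^2(1+e^y)$. Hence, for each $m$ and all large $s$,
$$\|Z_{s,1}-1\|_{L^m(\mathbb P_\mu)}\le C\bar\delta_s,\qquad\|Z_{s,1}-1-N_{s,1}\|_{L^m(\mathbb P_\mu)}\le C\bar\delta_s^2. \tag{13}$$

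*Step 2: a uniform bound.* We show that, for $1<r_1<r$ and $T$ large,
$$\sup_{t\ge T}\|h_t\|_{r_1}\le C\|h_T\|_r. \tag{14}$$
Define $m$ by $2/m=1/r_1-1/r$. Take $K$ as in (9) with $\Lambda=m(C_0+1)$. Let $f\ge0$ satisfy $\|f\|_{r_1'}=1$, and put $n=\lfloor t-T\rfloor$. We split the expectation $\mu(fh_t)$ according to the smallest $j\in\{1,\dots,n\}$ with $X_{t-j}\in K$.

By the Markov property, the $j$th part is at most
$$\sup_{x\in K}\mathbb E_x\big[f(X_j)\,Z_{t-j,j}\,1_{\{X_1,\dots,X_{j-1}\notin K\}}\big].$$
By (10), $P_j(f^{r_1'})\le C$ on $K$, uniformly in $j\ge1$. Hölder's inequality with exponents $r_1',m,m$, together with (9) and (12), bounds this part by $Ce^{C_0j-\Lambda j/m}=Ce^{-j}$.

The paths with no such $j$ contribute
$$\mathbb E_\mu\big[h_T(X_0)\,f(X_{t-T})\,Z_{T,t-T}\,1_{\{X_{t-T-j}\notin K,\ 1\le j\le n\}}\big].$$
Hölder's inequality with exponents $r,r_1',m,m$ bounds this by $C\|h_T\|_re^{-n}$. Since $\|h_T\|_r\ge1$, summation proves (14).

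*Step 3: expansion.* Let $D_s=h_{s+1}-P_1^*h_s$. Then $\mu(D_s)=0$ and
$$D_s(X_1)=\mathbb E_\mu\big[h_s(X_0)(Z_{s,1}-1)\,\big|\,X_1\big]. \tag{15}$$
Choose $q<r_2<r_1<r$. By (13)–(15), $\|D_s\|_{r_2}\le C\|h_T\|_r\bar\delta_s$ for $s\ge T$. Moreover,
$$h_t-1=P_n^*(h_{t-n}-1)+\sum_{j=0}^{n-1}P_j^*D_{t-j-1}. \tag{16}$$
Apply Lemma 3 from $L^{r_2}$ to $L^q$ with a rate $\lambda'\in(\lambda,\lambda_*)$. We obtain
$$\|h_t-1\|_q\le C\|h_T\|_r\Big(e^{-\lambda'n}+\sum_{j<n}e^{-\lambda'j}\bar\delta_{t-j-1}\Big).$$
The result follows because $\sum_je^{-(\lambda'-\lambda)j}<\infty$. ∎

### A.3 Finiteness of the Divergences

Now let $X_0=x_0$, and let $p$ be the Lebesgue density of (7). We assume in addition:

- **(C.4)** $\int_0^t\!\int p\,\phi\,dx\,ds<\infty$ for all $t$. Away from $(x_0,0)$, the function $p$, extended by zero to $t\le0$, is a continuous strong solution of $\partial_tp=\mathcal A_t^\dagger p$.
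- **(C.5)** $H\le C(\phi+|x|\sqrt\phi)$, and $|\operatorname{div}a|^2+|\operatorname{div}\operatorname{div}a|+|\operatorname{div}b|+\sup_t|\operatorname{div}b_t|=o(\phi)$.

For smooth $G(x,t)$, put $Q_t[G]=e^G(\mathcal A_t^\dagger-\partial_t)e^{-G}$. Explicitly,
$$\begin{aligned}Q_t[G]={}&\partial_tG+b_t\cdot\nabla G+\nabla G^\top a\nabla G\\&-a:\nabla^2G-2\operatorname{div}a\cdot\nabla G+\operatorname{div}\operatorname{div}a-\operatorname{div}b_t.\end{aligned} \tag{17}$$
Let $Q_\infty$ be the same expression with $b$ in place of $b_t$.

**Lemma 4.** *Suppose that $Q_t[G]\le C$ for $t_0\le t\le t_1$, where $t_0<t_1$. Suppose also that either $t_0=0$, or $pe^G$ is bounded at time $t_0$. Then $pe^G$ is bounded at time $t_1$.*

*Proof.* For $A>0$, the function $\Psi=Ae^{Ct-G}$ is a supersolution. If $t_0>0$, choose $A$ so that $p\le\Psi$ at time $t_0$, and put $f=(p-\Psi)_+$. If $t_0=0$, choose $A$ so that $p<\Psi$ on $\{1\le|x-x_0|\le2\}\times[0,t_1]$, and put $f=(p-\Psi)_+1_{\{|x-x_0|>1\}}$.

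In both cases $f$ is continuous, vanishes at time $t_0$, and satisfies $0\le f\le p$. The positive part of a subsolution is a subsolution, so $\partial_tf\le\mathcal A_t^\dagger f$ in the sense of distributions.

Let $\zeta\ge0$ be a smooth compactly supported function equal to one near zero. By (C.1) and (C.3), $|\mathcal A_t\zeta(H/R)|\le C\phi/R$ for $R\ge1$. Therefore
$$\int f(x,t_1)\,\zeta(H/R)\,dx\le\frac CR\int_{t_0}^{t_1}\!\!\int p\,\phi\,dx\,dt\to0\qquad(R\to\infty).$$
Thus $f(\cdot,t_1)=0$. Since $p(\cdot,t_1)$ is locally bounded, the lemma follows. ∎

**Proposition 3.** *Assume (C.1)–(C.5) and the following.*

*(a) There is $T_1\ge0$ with $b_t\cdot\nabla H\le C-c\phi$ for $t\ge T_1$. Either $T_1=0$, or $p(x,T_1)\le Ce^{-c(H+|x|^2)}$.*

*(b) There is a smooth $G_-(x)$ with $cH\le G_-\le CH$ and $Q_\infty[G_-]\ge0$ outside a ball.*

*Then for each $1<r<\infty$, the norm $\|h_t\|_r$ is finite for all large $t$.*

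*Proof. Step 1: a lower bound for $p_\infty$.* By (17), for small $c_1>0$ the function $\overline\Phi=e^{-c_1H}$ satisfies $\mathcal A^\dagger\overline\Phi<0$ outside a ball, and $e^{-G_-}/\overline\Phi\to0$ at infinity. Enlarge the ball so that (b) applies outside it. Choose $c$ with $ce^{-G_-}\le p_\infty$ on its closure.

Suppose that $m=\sup(ce^{-G_-}-p_\infty)/\overline\Phi$ is positive. Then $f=ce^{-G_-}-p_\infty-m\overline\Phi$ attains its maximum, zero, outside the ball. At that point $\mathcal A^\dagger f=a:\nabla^2f\le0$. But the three terms of $f$ give $\mathcal A^\dagger f>0$ there, a contradiction. Hence $G_\infty:=-\log p_\infty\le C(1+H)$.

Put $\omega_t=\phi+|x|^2/(1+t)^2$. By (C.5),
$$G_\infty\le Ct\,\omega_t\qquad(t\ge1). \tag{18}$$

*Step 2: a rough upper bound for $p$.* Let $G^0=H+c_2|x|^2/(1+t)$. Since $|b_t|\le C\sqrt\phi$, for small $c_2>0$ and $t\ge T_1$ we have
$$\partial_tG^0+b_t\cdot\nabla G^0\le C-c\phi-\frac{c_2|x|^2}{(1+t)^2}+\frac{Cc_2|x|\sqrt\phi}{1+t}\le C-c\,\omega_t.$$
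Also $|\nabla G^0|^2\le C\omega_t$. For $G=c_3G^0$, the second line of (17) is $o(\omega_t)$, uniformly in $t$. So for each sufficiently small $c_3>0$,
$$Q_t[G]\le C-c\,\omega_t\qquad(t\ge T_1). \tag{19}$$
By (a), we can fix $c_3$ so small that Lemma 4 applies from time $T_1$. Then $pe^G$ is bounded at each time $T>T_1$.

*Step 3: moving the barrier towards $p_\infty$.* Let $\kappa(t)=(T/t)^\nu$ for $T\le t\le r^{1/\nu}T$, so that $1/r\le\kappa\le1$. Put
$$\widetilde G=(1-\kappa)G_\infty+\kappa G,\qquad Y=S^\top\nabla(G_\infty-G).$$
From (17),
$$Q_t[\widetilde G]=(1-\kappa)Q_t[G_\infty]+\kappa Q_t[G]-\tfrac12\kappa(1-\kappa)|Y|^2+\frac{\nu\kappa}t(G_\infty-G).$$
Since $Q_\infty[G_\infty]=0$,
$$Q_t[G_\infty]=u_t\cdot Y+u_t\cdot S^\top\nabla G-\operatorname{div}(b_t-b).$$
The unknown gradient of $p_\infty$ enters only through $Y$. It is eliminated by the inequality $u_t\cdot Y-\kappa|Y|^2/2\le|u_t|^2/(2\kappa)$. Using (18), (19) and $G\ge0$, we obtain
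$$Q_t[\widetilde G]\le C+|\operatorname{div}(b_t-b)|+\big(-c\kappa+C\nu\kappa+C\delta(t)+r\delta(t)^2\big)\omega_t,$$
with constants independent of $T$ and $\nu$.

Fix $\nu>0$ with $C\nu\le c/2$. For all large $T$, the coefficient of $\omega_t$ is at most $-c/(4r)$. Since $\operatorname{div}(b_t-b)=o(\phi)$, it follows that $Q_t[\widetilde G]$ is bounded above.

At time $T$ we have $\widetilde G=G$. By Step 2 and Lemma 4, $p\le Cp_\infty^{1-1/r}e^{-G/r}$ at time $t=r^{1/\nu}T$. Thus $h_t^rp_\infty\le Ce^{-G}$, which is integrable. As $T$ is any large number, this covers all large $t$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 1

Take $b=-\nabla L$, $S=\sqrt{2\theta_\infty}\,\sigma$, $H=L$ and $\phi=1+|\nabla L|^2$. Then (C.1) follows from (B.2). Condition (C.2) follows from ellipticity and the strong maximum principle. Lemmas 2 and 3 give the general assertions.

Let $\Sigma\equiv\beta I$. For any $A>0$, we have $|\nabla L|\ge A$ outside a ball of some radius $R_A$. Following the gradient flow into this ball gives $L(w)\ge A(|w|-R_A)$. So $e^{-L/(\beta\theta_\infty)}$ is integrable, $\mu$ is the Gibbs measure, and $P_t$ is self-adjoint with spectral gap $C_P\beta\theta_\infty$.

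Apply Lemma 3 from $L^\infty$ to $L^2$. By the spectral theorem and the density of bounded functions, the gap is at least $\lambda_*$. By Lemma 2, it equals $\lambda_*$. ∎

### B.2 Proof of Theorem 1

Let $\tau(t)=\int_0^t\theta(s)/\theta_\infty\,ds$ and $X_{\tau(t)}=W(t)$. Then $X$ solves (7) with
$$b_{\tau(t)}=-\frac{\theta_\infty}{\theta(t)}\nabla L,\qquad u_s=\eta(s)S^{-1}\nabla L,\qquad\eta(\tau(t))=\frac{\varepsilon(t)}{\theta(t)}.$$
At all times, $b_t\cdot\nabla L\le C-c\phi$ and $\mathcal A_tL\le C-c\phi$. By Itô's formula, $X$ does not explode and the integral in (C.4) is finite. So (C.3) holds with $\delta=C|\eta|$.

Apply Proposition 2 with $\lambda'\in(\lambda,\lambda_*)$. Since $\theta\to\theta_\infty$, we have $\lambda'(\tau(t)-\tau(s))\ge\lambda(t-s)$ for $t\ge s$ large. This proves (i).

For (ii), the rest of (C.4) is interior regularity for nondegenerate parabolic equations; see [4, Chapter 6]. Condition (C.5) follows from (B.3)–(B.4). In Proposition 3, condition (a) holds with $T_1=0$. Condition (b) holds with $G_-=AL$ for large $A$, because
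$$Q_\infty[AL]\ge(cA^2-A)|\nabla L|^2-o(\phi).$$
Thus all the norms become finite, and (5) follows from (i).

For $q\ge2$, we have
$$\log\mu(h^q)\le\mu\big(h^q-1-q(h-1)\big)\le C\big(\|h-1\|_2^2+\|h-1\|_q^q\big).$$
This gives the bound for the Rényi divergence of order $q$. Lower orders, including the relative entropy, follow by monotonicity in the order. ∎

### B.3 Proof of Theorem 2

(i) The upper bound is (5), so we may assume $\lambda_*<\infty$. The eigenfunction of Lemma 2 satisfies
$$|g(w_0)|e^{-\lambda_*t}=|\mu(g(h_t-1))|\le\|g\|_2\|h_t-1\|_2. \tag{20}$$
By Aronszajn's theorem [1], a nonzero solution of the elliptic equation $\mathcal Ag=-zg$ with smooth coefficients cannot vanish to infinite order at a point. A smooth function vanishes to infinite order at every density point of its zero set. Hence $g\ne0$ almost everywhere.

(ii) We first work in the changed time. Since $\theta\to\theta_\infty$, we also have $\eta(t+s)/\eta(t)\to e^{-\rho s}$ locally uniformly. Fix $\rho<\rho'<\lambda<\lambda_*$. For large $T$, iteration over unit intervals gives
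$$|\eta(s)|\le Ce^{\rho'(t-s)}|\eta(t)|\qquad(T\le s\le t).$$
Divide (16) by $\eta(t)$. In $L^q$, the first term is $O(e^{-(\lambda-\rho')t})$. The $j$th summand is $O(e^{-(\lambda-\rho')j})$, uniformly in $t$.

By Theorem 1, $h_s\to1$ in $L^m$ for every $m<\infty$. So (13) and (15) give $D_{t-j-1}/\eta(t)\to e^{\rho(j+1)}\bar D$ in every such $L^m$, where
$$\bar D(X_1)=\mathbb E_\mu\Big[\int_0^1e^{-\rho s}(S^{-1}\nabla L)(X_s)\cdot dB_s\,\Big|\,X_1\Big].$$
Dominated convergence proves the asserted limit, with
$$g_\rho=\theta_\infty^{-1}\sum_{j\ge0}e^{\rho(j+1)}P_j^*\bar D.$$

We now return to the original time. For $f\in C_c^\infty$,
$$\mu(f(h_{t+1}-h_t))=\int_t^{t+1}\Big[\mu\big((h_s-1)\mathcal Af\big)+\varepsilon(s)\,\mu(h_s\,\Sigma:\nabla^2f)\Big]ds.$$
Divide by $\varepsilon(t)$, let $t\to\infty$, and cancel the factor $\int_0^1e^{-\rho s}ds$. Since $\mu(\mathcal Af)=0$, we get
$$\mu\big(g_\rho(\mathcal A+\rho)f\big)=-\mu(\Sigma:\nabla^2f)=-\theta_\infty^{-1}\mu(\nabla L\cdot\nabla f). \tag{21}$$
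If $f$ is a nonzero, nonincreasing function of $L$ with compact support, the right side is positive. Hence $g_\rho\ne0$.

If $\Sigma\equiv\beta I$ and $\rho=0$, integration by parts shows that $(L-\mu(L))/(\beta\theta_\infty^2)$ also solves (21). The difference $f$ of the two solutions is smooth, lies in $L^2(\mu)$, has mean zero, and satisfies $\mathcal Af=0$. Hence $\mu(\zeta^2|\nabla f|^2)\le4\mu(f^2|\nabla\zeta|^2)$ for every cutoff $\zeta$. Letting $\zeta\to1$ with $\|\nabla\zeta\|_\infty\to0$ gives $f=0$. ∎

### B.4 Proof of Proposition 1

Choose a smooth even $L\ge0$, increasing on $(0,\infty)$, such that for $n\ge1$,
$$L'=n\ \text{ on }I_n=[4^n,2\cdot4^n],\qquad L'=100^{n+1}\ \text{ on }[3\cdot4^n,3\cdot4^n+1].$$
We interpolate $1/L'$ between these intervals so that it tends to zero together with its derivative. Then $L''/L'^2\to0$, so (B.1), (B.2) and (B.4) hold. For $n\ge2$, we have $A_n:=L(4^n)\ge100^n$, and $L=A_n+O(n4^n)$ on $I_n$.

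Let $J_n$ be the unit interval at the center of $I_n$. Let $\widehat P$ be the transition kernel over time $1/2$ at temperature $3$. It is reversible for $e^{-L/3}dw$. The density of $W(1/2)$ is bounded below on $[-1,1]$, so
$$\mathbb P(W(1)\in J_n)\ge c\int_{-1}^1\widehat P(x,J_n)e^{-L(x)/3}dx=c\int_{J_n}\widehat P(y,[-1,1])e^{-L(y)/3}dy.$$
From $y>0$, the process reaches zero no later than the driftless process with the same noise. It then remains in $[-1,1]$ for time $1/2$ with a fixed positive probability. Thus $\widehat P(y,[-1,1])\ge ce^{-Cy^2}$, and
$$\mathbb P(W(1)\in J_n)\ge\exp(-A_n/3-C16^n).$$

Fix $t\ge1$. The drift on $I_n$ is only $-n$. So for large $n$, a path in $J_n$ at time $1$ stays in $I_n$ until time $t$ with probability at least $1/2$. Since $\mu(I_n)\le C4^ne^{-A_n}$,
$$1+\chi^2(t)\ge\frac{\mathbb P(W(t)\in I_n)^2}{\mu(I_n)}\ge\exp(A_n/3-C16^n)\to\infty.\qquad∎$$

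### B.5 Proof of Theorem 3

The construction uses the following identity. If $\nabla L=b$ is constant and $\Delta\Phi>0$, then
$$p=\Delta\Phi,\qquad\beta=-\frac{b\cdot\nabla\Phi}{\Delta\Phi} \tag{22}$$
solve the stationary equation $\Delta(\beta p)+b\cdot\nabla p=0$. We choose $\Phi$ so that $p$ is almost constant on a large ball, while $\beta$ stays close to one.

*Step 1: one block.* Fix $b\ne0$ and $\alpha>0$. The sphere $\{y:b\cdot y=|y|^2\}$ passes through $0$ and $b$. Since $d\ge2$, it contains a compact arc that avoids $0$ and joins $b$ to a point $y_*$ with $|y_*|\le\alpha$. This arc lies in the open set
$$\Omega=\Big\{y\ne0:\ \Big|\frac{b\cdot y}{|y|^2}-1\Big|<\frac\epsilon2\Big\}.$$

Take points $y_0=b,y_1,\dots,y_m=y_*$ along the arc. Let $0\le\zeta\le1$ be smooth, supported in $\{|w|<1\}$, and equal to one for $|w|\le1/2$. Define
$$F(w)=b\cdot w+\sum_{j=1}^m\big((y_j-y_{j-1})\cdot w\big)\,\zeta(2^jw).$$
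Then $F=b\cdot w$ for $|w|\ge1/2$, and $F=y_*\cdot w$ for $|w|\le2^{-m-1}$. For $2^{-j-1}\le|w|\le2^{-j}$,
$$|\nabla F-y_{j-1}|\le(1+\|\nabla\zeta\|_\infty)\,|y_j-y_{j-1}|.$$
So if the subdivision is fine enough, $\nabla F$ takes values in a compact subset of $\Omega$.

Apply (22) with $\Phi=|b|^{-2}\exp(-RF(w/R))$. With the derivatives of $F$ evaluated at $w/R$, this gives
$$p=\big(|\nabla F|^2-R^{-1}\Delta F\big)\Phi,\qquad\beta=\frac{b\cdot\nabla F}{|\nabla F|^2-R^{-1}\Delta F}.$$
For sufficiently large $R\ge2^{m+1}/\alpha$, the block has these properties:

- $p>0$ and $\|\beta-1\|_{C^2}\le\epsilon$.
- $p=e^{-b\cdot w}$ and $\beta=1$ for $|w|\ge R/2$.
- $p$ and $e^{-b\cdot w}$ have the same integral over $\{|w|\le R\}$, by the divergence theorem.
- On $\{|w|\le1/\alpha\}$, $p$ is proportional to $e^{-y_*\cdot w}$, so it varies by a factor of at most $e^2$.

*Step 2: gluing.* Build a block, of radius $R_n$, for $b_n=n(1,\dots,1)$ and $\alpha_n=n^{-2}$. Choose a smooth even $\ell\ge0$ with $0\le\ell''\le1$ and $\ell'=n$ on disjoint intervals $[x_n-R_n,x_n+R_n]$. Put
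$$L(w)=\sum_{i=1}^d\ell(w_i),\qquad z_n=x_n(1,\dots,1).$$
Then $L$ is convex, its Hessian is bounded, and $|\nabla L|\to\infty$. Moreover, $\nabla L=b_n$ on the ball of radius $R_n$ about $z_n$.

In that ball, use the $n$th block translated to $z_n$, with its density multiplied by $e^{-L(z_n)}$. Outside these disjoint balls, put $p=e^{-L}$ and $\beta=1$. Assumptions (B.1)–(B.4) hold. The function $p$ is a smooth positive stationary solution, and $\int p=\int e^{-L}<\infty$.

By Echeverría's theorem [8, Theorem 4.9.17], a probability that annihilates $\mathcal AC_c^\infty$ is invariant when the martingale problem is well posed. Hence $p$ is a multiple of $p_\infty$.

*Step 3: test functions.* Let $f_n$ be the multiple of $\zeta(\alpha_n(w-z_n))$ with $\|f_n\|_2=1$. On its support, $p_\infty$ varies by a factor of at most $e^2$. Therefore
$$\|\nabla f_n\|_2\le C\alpha_n\to0,\qquad\|\mathcal Af_n\|_2\le C(n\alpha_n+\alpha_n^2)\to0.$$
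The supports are disjoint, so $|\mu(f_n)|\le\mu(\operatorname{supp}f_n)^{1/2}\to0$. This contradicts (3) for every $C_P>0$.

Finally, $\|P_tf_n-f_n\|_2\le t\|\mathcal Af_n\|_2$, so $\|P_tf_n-\mu(f_n)\|_2\to1$. The supremum in the theorem is at most one because $P_t$ is a contraction. ∎

## Appendix C. Proof of Theorem 4

*Change of time.* Let $\tau(t)=\int_0^t\varrho(s)\,ds$ and $X_{\tau(t)}=(W(t),V(t)/\varrho(t))$. Since $\vartheta/\varrho^3=\vartheta_\infty$, the process $X$ has noise matrix $S=\begin{pmatrix}0\\ \sqrt{2\vartheta_\infty}\,\sigma\end{pmatrix}$ and drift
$$b_{\tau(t)}(w,v)=\Big(v,\ -\frac{k}{\varrho^2}\nabla L-\Big(\frac\Gamma\varrho+\frac{\varrho'}{\varrho^2}\Big)v\Big).$$
Put $b=(v,-\nabla L-\Gamma_\infty v)$ and $\phi=1+|v|^2+|\nabla L|^2$. The difference $b_t-b$ lies in the range of $S$, and the drift has linear growth. So (C.3) holds with $\delta(\tau(t))=C\bar\varepsilon(t)$.

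*Condition (C.1).* A nonnegative function with bounded Hessian satisfies $|\nabla L|^2\le CL$. Hence, for small $\alpha>0$, the functions
$$H_\pm=L+\tfrac12|v|^2\pm\alpha\,v\cdot\nabla L$$
are comparable to $L+|v|^2$. A direct calculation gives
$$b\cdot\nabla H_\pm=-\Gamma_\infty|v|^2\pm\alpha\big(v^\top\nabla^2L\,v-|\nabla L|^2-\Gamma_\infty v\cdot\nabla L\big). \tag{23}$$
Also $|\nabla H_\pm|^2\le C\phi$, and $a:\nabla^2H_\pm=\vartheta_\infty\operatorname{Tr}\Sigma$ is bounded. So (C.1) holds with $H=H_+$ and $\alpha$ small.

*Condition (C.2).* The noise fields span the $v$ directions, and their brackets with the drift supply the $w$ directions. Hörmander's theorem [10] gives hypoellipticity. Since $\sigma$ is invertible, every smooth curve $(w,\dot w)$ is a controlled trajectory. The support theorem [22] therefore gives full support.

The same reasoning applies to the diffusion $Y$ with drift $-b$ and noise $S$. An invariant density satisfies
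$$(a:\nabla^2-b\cdot\nabla)\psi_\infty=-d\,\Gamma_\infty\psi_\infty\le0.$$
So $\psi_\infty(Y_t)$ is a nonnegative supermartingale. If $\psi_\infty$ vanished at one point, it would vanish everywhere. This proves (C.2).

Lemmas 2 and 3 and Proposition 2 now apply. Since $\varrho\to1$, we return to the original time as in Appendix B.2. This gives the assertions on $\psi_\infty$ and $\lambda_*$, and the analogue of Theorem 1(i).

*Finiteness.* Assume (B.3). Condition (C.4) follows from the linear growth of the drift and from Hörmander's theorem, since the coefficients are smooth in time. Condition (C.5) holds because $\operatorname{div}a=0$, the divergences of $b$ and $b_t$ are bounded, and $H\le C(L+|v|^2)$.

For condition (a) of Proposition 3, take $T_1>0$ large. The drift inequality then follows from (C.1) and (C.3). By (17), $Q_t[e^{-At}|x|^2]\le C$ for large $A$. Lemma 4 gives $p(x,T_1)\le Ce^{-c|x|^2}$. This suffices, because $H\le C(1+|x|^2)$.

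For condition (b), put $y=\nabla_vH_-=v-\alpha\nabla L$. Substituting $v=y+\alpha\nabla L$ in (23), we obtain for small $\alpha$
$$b\cdot\nabla H_-\ge\tfrac\alpha4|\nabla L|^2-C|y|^2.$$
Consequently,
$$Q_\infty[AH_-]\ge\tfrac{A\alpha}4|\nabla L|^2+(cA^2-CA)|y|^2-CA.$$
For large $A$, this is nonnegative outside a ball, so we may take $G_-=AH_-$.

Proposition 3 now gives the analogue of Theorem 1(ii). For constant parameters and $\lambda_*<\infty$, inequality (20) gives the matching lower bound on the open set $\{g\ne0\}$. If $\lambda_*=\infty$, the upper bound alone gives the limit. ∎
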